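# The Complexity of Stochastic Nonlinear Control with Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the cost of optimal control grows with the accuracy $\epsilon$ for a known nonlinear system whose Gaussian noise enters only some coordinates. Mechanical systems driven by random forces are of this kind. For systems of fixed dimension and size $\mathrm{polylog}(1/\epsilon)$, the answer depends only on the number $c$ of noiseless coordinates. For $c=1$, which includes the pendulum, we give a deterministic algorithm that approximates the optimal $Q$-function uniformly in time $\exp(O(\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}))$. This is smaller than every power of $1/\epsilon$. We prove that the rate is optimal up to the constant in the exponent, and that for every $c\ge2$ the optimal cost is a power of $1/\epsilon$. The lower bounds hold for all deterministic algorithms under the Exponential Time Hypothesis, and unconditionally for piecewise polynomial approximation.

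## I. Introduction

Computing a globally optimal feedback law for a nonlinear system is expensive even when the model is known and its dimension is small. The value function has kinks where the optimal action switches, and each Bellman update creates new ones. General-purpose methods therefore cost a power of $1/\epsilon$ to reach accuracy $\epsilon$ [4]–[6].

Noise can remove this obstacle. For $s'=f(s,a)+\sigma\xi$ with standard Gaussian $\xi$, spectral dynamics embedding [2] factorizes the transition density and turns the system into a linear Markov decision process (MDP) [3]. Ren, Ren, Ma, Li and Dai [1] truncated this factorization and built a control algorithm on it.

That theory needs noise in every coordinate. The systems that motivate it, such as the pendulum, cartpole and Pendubot of [1], are mechanical. A random force changes the velocity at once but reaches the position only one step later. This has two consequences: **i)** the transition has no density to factorize, and **ii)** the noise does not smooth out kinks in the position. It is then unclear how much of the computational benefit of noise survives.

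**Our contributions.** We answer this question for systems of fixed dimension in chain form. Write $\epsilon=2^{-n}$, and let $c$ count the noiseless coordinates. For a mechanical system, $c$ is the number of degrees of freedom. For systems of size $n^{O(1)}$, under the Exponential Time Hypothesis (ETH), the classification is as follows.

| Noiseless coordinates | Time to reach accuracy $2^{-n}$ |
|---|---|
| $c=0$, the baseline studied in [1] | $n^{O(1)}$ |
| $c=1$ | $2^{\Theta(\sqrt{n\log n})}$ |
| $c\ge2$ | $2^{\Theta(n)}$ |

- We give an algorithm for $c=1$ with cost $\epsilon^{-o(1)}$ (Theorem 1). It allows continuous actions and nonsmooth dynamics. It needs no coverage, action-gap or transversality assumption.
- We prove a matching lower bound for $c=1$ (Theorem 2).
- We prove that a second noiseless coordinate forces a cost of $\epsilon^{-\Omega(1)}$ (Theorem 2). Both lower bounds hold with polynomial dynamics and rewards and discount $1/2$, even for choosing one near-optimal action.

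### A. Related Work in Reinforcement Learning and Complexity

Multigrid methods [4], random meshes [5] and multilevel Monte Carlo [6] have costs polynomial in $1/\epsilon$. The approximation rates in [1] are also polynomial. Belomestny [7] determines sharp accuracy exponents when the transitions are accessible only through a simulator. His lower bounds are statistical and do not apply to an explicitly given model.

The closest high-precision result is due to Braverman, Grigo and Rojas [8]. They compute invariant measures of suitably regular uncontrolled systems with nondegenerate Gaussian noise in time polylogarithmic in $1/\epsilon$. We know of no earlier $\epsilon^{-o(1)}$ guarantee for general nonlinear control with $c\ge1$.

Several of our tools have precedents. Recovering fine scales from coarse ones is the idea of Lyapunov–Schmidt reduction and nonlinear Galerkin methods [9]. High-precision volumes of a fixed semialgebraic set are computed in [10]. We need bounds polynomial in the degree as well, and obtain them from Whitney's interpolation of moving roots, as developed in [11]. The hardness of high-precision integration goes back to [14]. Our reduction uses the congruence encoding of Stockmeyer and Meyer [12], and its repeated squaring is in the spirit of Fischer and Rabin [13].

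## II. Problem Setup and Preliminaries

This section defines the control problem and collects the facts about semialgebraic sets that we use.

### A. Stochastic Nonlinear Control with Degenerate Noise

The state is $s=(x,y)\in[0,1]^c\times[0,1]^{d-c}$, and

$$x_{t+1}=\mathsf{sh}(s_t),\qquad y_{t+1}=f(s_t,a_t)+\sigma\xi_t,\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,I_{d-c}).\tag{1}$$

The $d$ coordinates are partitioned into chains. The last coordinate of each chain belongs to $y$. The map $\mathsf{sh}$ overwrites every other coordinate with the current value of its successor in the chain. When $y$ leaves the cube, the episode ends and no more reward is paid.

For example, consider the sampled mechanical system

$$q'=q+\tau v,\qquad v'=v+\tau F(q,v,a)+\sigma_0\xi.$$

In the coordinates $x=q$, $y=q+\tau v$, it reads $x'=y$, $y'=2y-x+\tau^2F+\tau\sigma_0\xi$. Each degree of freedom gives one chain of length two.

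Let $V^*$ and $Q^*$ be the optimal value functions for reward $r$ and discount $\gamma$. Let $p_\sigma$ be the density of $\sigma\xi$. Then $V^*=\max_aQ^*$, and

$$Q^*(s,a)=r(s,a)+\gamma W^*(\mathsf{sh}(s),f(s,a)),\qquad W^*(x,z)=\int_{[0,1]^{d-c}}p_\sigma(y-z)V^*(x,y)\,dy.$$

An action $a$ is *$\epsilon$-optimal* at $s$ if $Q^*(s,a)\ge V^*(s)-\epsilon$.

### B. Semialgebraic Sets and Their Volumes

A set is *semialgebraic* if it is defined by a Boolean combination of polynomial sign conditions. The *size* of a formula is its length when the polynomials are written densely with rational coefficients in binary.

**Definition 1 (Size of a system).** A system has size at most $L\ge2$ if:

- the nonempty compact action set $\mathcal A\subset\mathbb R^{d_a}$ and the graphs of $f$ and $r$ are semialgebraic of size at most $L$;
- $f$ and $r$ are continuous and $L$-Lipschitz in $s$, with $\|f\|_\infty\le L$ and $|r|\le1$;
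- $\sigma\in[1/L,1]$ and $\gamma\in(0,1-1/L]$ are rationals with at most $L$ bits.

The dimensions $d,d_a\ge1$ are fixed, and hidden constants may depend on them. Time is measured in bit operations.

**Lemma 1 (Quantifier elimination [15, Ch. 14]).** Fix the total number of variables. A first-order formula with at most $\ell$ real polynomials of degree at most $\ell$ is equivalent to a quantifier-free formula with $\ell^{O(1)}$ polynomials of degree $\ell^{O(1)}$. For rational coefficients, this formula can be computed in polynomial time. In particular, a subset of $\mathbb R$ defined in this way has $\ell^{O(1)}$ connected components.

A *$b$-spline* is a piecewise polynomial on $[0,1]$, not necessarily continuous, of degree at most $b$. Its breakpoints and coefficients lie in $2^{-b}\mathbb Z$.

**Lemma 2 (Parametric volumes).** Fix $D\ge0$. Let $E\subset[0,1]^{1+D}$ be semialgebraic of size $\ell$, and put $G(x)=\mathrm{vol}\{y:(x,y)\in E\}$. In time $(\ell b)^{O(1)}$ one can compute:

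1. $\mathrm{vol}(E)$ to within $2^{-b}$;
2. a $b$-spline uniformly within $O(b2^{-b})$ of $G$, provided $G$ is 1-Lipschitz.

The proof is in Appendix A.

## III. Control with State-dependent Spectral Weights

We first factorize the noisy part of the transition. The weights of the resulting representation are functions of the noiseless coordinates. We then show how to compute them when $c=1$.

### A. Spectral Embedding of the Noisy Coordinates

Fix $\delta\le1/(2L)$. Truncating the exponential series gives a rational polynomial $\hat p$ with $|\hat p-p_\sigma|\le\delta$ on $[-2L,2L]^{d-c}$. Its size is polynomial in $L$ and $\log(1/\delta)$. Write

$$\hat p(y-z)=\phi(z)^\top\mu(y),$$

where $\phi$ lists the monomials of degree at most $\deg\hat p$.

Consider bounded Borel functions $W(x,z)$ that are continuous in $z\in[-L,L]^{d-c}$. Define

$$(\mathcal MW)(s)=\max_a\{r(s,a)+\gamma W(\mathsf{sh}(s),f(s,a))\},$$

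$$(\mathcal TW)(x,z)=\phi(z)^\top\int_{[0,1]^{d-c}}\mu(y)\,(\mathcal MW)(x,y)\,dy.$$

**Lemma 3 (Representation).** The map $\mathcal T$ is a contraction in the uniform norm with factor $1-1/(2L)$. Its fixed point has the form $\bar W(x,z)=\phi(z)^\top\bar\theta(x)$, and $\|\bar W-W^*\|_\infty\le2L^2\delta$.

*Proof.* We have $\int|\hat p(y-z)|\,dy\le1+\delta$ and $\gamma(1+\delta)\le1-1/(2L)$. This gives the contraction. The error bound follows from $\|\mathcal TW^*-W^*\|_\infty\le\delta\|V^*\|_\infty\le L\delta$. ∎

**Remark 1 (No finite embedding serves all policies).** Take $d=2$, $c=1$, a constant $f$, and $r=a\in\{\pm1\}$. The policy $a=g(x)$ has $Q^\pi=a+\gamma p_0g(y)+\text{const}$, where $p_0$ is the one-step survival probability. The function $g$ can range over an infinite orthonormal family of sign functions. No finite set of features approximates all these $Q$-functions.

### B. Control with Finite-dimensional Approximation

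Let $c=1$, and order the coordinates so that $\mathsf{sh}(x,y)=y_1$. We store $W=\phi(z)^\top\theta(x)$ through a vector $\theta$ of $b$-splines.

Each application of $\mathcal T$ can multiply the number of pieces, so plain value iteration may produce exponentially many. Our algorithm repeatedly discards the pieces, keeps only coarse averages, and rebuilds the fine structure in a few steps. Let $\Pi$ average in $x$ over the cells of a uniform grid of width $h$.

> **Algorithm 1: Value iteration with reconstruction**
>
> **Data:** the system, precision $b$, grid width $h$, and counts $K,T$.
>
> Set $U=0$. Repeat the following $K$ times.
> 1. *Restart.* Set $W_0=U$.
> 2. *Reconstruction.* For $t=0,\dots,T-1$, compute $W_{t+1}\approx U+(I-\Pi)\mathcal TW_t$.
> 3. *Update.* Compute $\hat W\approx\mathcal TW_T$, and then $U\approx\Pi\hat W$.
>
> **Result:** $\hat Q(s,a)=r(s,a)+\gamma\hat W(y_1,f(s,a))$ and its greedy policy.

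> **Algorithm 2: Evaluation of $\mathcal TW$**
>
> 1. For each piece $J$ of $\theta$ and each feature $j$, use Lemmas 1 and 2 to approximate $x\mapsto\int_{y_1\in J}\mu_j(y)(\mathcal MW)(x,y)\,dy$ by a $b$-spline.
> 2. Add these splines over $J$.

## IV. Theoretical Analysis

The main difficulty is that $\bar\theta$ need not be smooth, and actions may be tied on whole regions. Section IV-A shows that *differences* of Bellman updates are nevertheless regular, so each reconstruction step gains about $\log(1/h)$ bits. Section IV-B balances this gain against the growth in the number of pieces. Section IV-C proves the lower bounds.

The following assumption is used only in Theorem 2(1).

**Assumption 1 (ETH [16]).** There is $\beta_0>0$ such that no deterministic algorithm decides 3-SAT on $k$ variables in time $O(2^{\beta_0k})$.

### A. Error Analysis for Reconstruction

Let $c=1$ and define $\|W\|_1=\int_0^1\sup_z|W(x,z)|\,dx$. Put

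$$\delta=\frac{2^{-n}}{23L^d},\qquad n'=\lceil\log_2(4L/\delta)\rceil=n+O(\log L).$$

Then $|\hat p|\le L^{d-1}$ on $[-2L,2L]^{d-1}$, and $\|\bar W\|_\infty\le2L$.

**Lemma 4 (Smoothing of differences).** There is $\Gamma=(nL)^{O(1)}$ such that all $W,W'$ of the form $\phi(z)^\top\theta(x)$, with bounded Borel weights, satisfy

$$\|\mathcal TW-\mathcal TW'\|_\infty\le L^{d-1}\|W-W'\|_1,\tag{2}$$

$$\|(I-\Pi)(\mathcal TW-\mathcal TW')\|_1\le\Gamma h\,\|W-W'\|_1.\tag{3}$$

*Proof.* Put $g_y(x)=(\mathcal MW-\mathcal MW')(x,y)$ and $\omega(y_1)=\sup_z|W-W'|(y_1,z)$. Then $|g_y|\le\omega(y_1)$, and integration over $y$ gives (2).

Now fix $y$. The weights are evaluated only at $y_1$, so they act as constants. Hence $g_y$ is continuous, and each of its level sets is defined by a formula as in Lemma 1 with $\ell=(nL)^{O(1)}$. Each level set therefore has at most $\Gamma_0=(nL)^{O(1)}$ components, whatever the weights are.

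Only countably many level sets contain an interval. Banach's indicatrix formula thus bounds the total variation:

$$\mathrm{Var}(g_y)=\int\#\{x:g_y(x)=u\}\,du\le2\Gamma_0\,\omega(y_1).$$

It follows that $\int|g_y-\Pi g_y|\,dx\le2\Gamma_0h\,\omega(y_1)$. Integrating over $y$ gives (3) with $\Gamma=2\Gamma_0L^{d-1}$. ∎

Choose

$$T=\left\lceil\sqrt{n'/\log_2(nL)}\right\rceil,\qquad K=\lceil4Ln'\rceil.$$

Let $h$ be the largest power of two for which

$$\rho:=\Gamma h\le\min\{2^{-n'/T},\,1/(8L^d)\}.$$

**Proposition 1 (Convergence).** Suppose each approximate assignment in Algorithm 1 has uniform error at most $\delta$. Then all iterates are bounded by $O(L^d)$, and $\|\hat Q-Q^*\|_\infty\le2^{-n}$.

*Proof.* In one round, put $E=\|U-\Pi\bar W\|_\infty$ and $e_t=W_t-U-(I-\Pi)\bar W$. Then

$$W_t-\bar W=(U-\Pi\bar W)+e_t,\qquad\|e_0\|_1\le4L.$$

Since $\mathcal T\bar W=\bar W$, inequality (3) gives

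$$\|e_{t+1}\|_1\le\rho(E+\|e_t\|_1)+\delta.$$

We have $4L\rho^T\le\delta$ and $\rho\le1/2$, so $\|e_T\|_1\le2\rho E+3\delta$.

Compare $W_T$ with $W_T-e_T$ using (2). Compare $W_T-e_T$ with $\bar W$ using Lemma 3. This gives

$$\|\hat W-\bar W\|_\infty\le L^{d-1}\|e_T\|_1+\Big(1-\frac1{2L}\Big)E+\delta\le\Big(1-\frac1{4L}\Big)E+4L^{d-1}\delta.$$

The next value of $E$ exceeds this bound by at most $\delta$. Initially $E\le2L$, so after $K$ rounds $\|\hat W-\bar W\|_\infty\le21L^d\delta$. Lemma 3 adds at most $2L^d\delta$, which proves the accuracy claim.

Throughout the run, $E$ and $\|e_t\|_1$ are $O(L)$. By (2), $\|\mathcal TW_t\|_\infty=O(L^d)$, and the same bound follows for every iterate. ∎

### B. Complexity Analysis for Control

**Theorem 1.** Let $c=1$. For every system of size $L$, Algorithm 1 computes $\hat Q$ with $\|\hat Q-Q^*\|_\infty\le2^{-n}$ in time

$$(nL)^{O(1)}\cdot2^{O(\sqrt{n\log(nL)})}.$$

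Its greedy policy loses at most $2L\cdot2^{-n}$ from every initial state.

*Proof.* We show, by induction over the steps, that $b=(nL)^C$ with a large constant $C$ achieves the accuracy required in Proposition 1.

*Sizes stay bounded.* By Proposition 1, the current $W$ is $O(L^d)$. Its coefficients in $z$ are therefore at most $2^{(nL)^{O(1)}}$. So there is a power of two $B=2^{(nL)^{O(1)}}$, independent of $b$, that bounds both $|\mu_j\,\mathcal MW|$ and its Lipschitz constant in $x$.

Each piece of $\theta$ has degree at most $b$ and is bounded by $2^b$ on an interval of length at least $2^{-b}$. Its coefficients therefore have $O(b^2)$ bits, regardless of the number of steps taken.

*One update.* The integral in Algorithm 2 equals $2B\,G(x)-B|J|$, where

$$G(x)=\mathrm{vol}\{(y,w)\in[0,1]^d:\ y_1\in J,\ \ 2Bw-B\le\mu_j(y)(\mathcal MW)(x,y)\}.$$

The function $G$ is 1-Lipschitz. Only one piece of $\theta$ enters this set, so Lemma 1 describes it by a formula of size $b^{O(1)}$. Lemma 2 then returns a spline with $b^{O(1)}$ pieces.

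The breakpoints of a sum of univariate splines lie in the union of their breakpoints. Thus, if $W$ has $N$ pieces, Algorithm 2 returns at most $Nb^{O(1)}$ pieces in time $(Nb)^{O(1)}$. Applying $\Pi$ adds at most $1/h$ breakpoints, and we round the averages to $2^{-b}\mathbb Z$. The uniform error of the assignment is at most

$$N\cdot2^{(nL)^{O(1)}}\cdot b\,2^{-b}.\tag{4}$$

*Total cost.* Every round starts with $1/h$ pieces and applies $\mathcal T$ exactly $T+1$ times. Hence

$$\log N\le\log(1/h)+O(T\log b)=O(n'/T+T\log b).$$

For large $C$, the bound (4) is at most $\delta$, which completes the induction. Our choice of $T$ gives

$$\log N=O\big(\sqrt{n\log(nL)}+\log(nL)\big),$$

and the time bound follows. The policy bound is the standard estimate $2\|\hat Q-Q^*\|_\infty/(1-\gamma)$. ∎

**Remark 2 (Trigonometric dynamics).** Changing $f$ and $r$ by $\eta$ changes the transition law by $O(L\eta)$ in total variation, because $\mathsf{sh}$ is unchanged. It therefore changes $Q^*$ by $O(L^3\eta)$. The sines and cosines in a fixed model can thus be replaced by Taylor polynomials of degree $O(n)$. In particular, Theorem 1 solves the noisy pendulum on a bounded range of angles, with continuous saturated torque, in time $2^{O(\sqrt{n\log n})}$.

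The other two upper bounds in the table follow from a grid argument.

**Proposition 2.** For every $c\ge0$, $Q^*$ can be approximated uniformly to within $2^{-n}$ in time $(nL)^{O(1)}2^{O(cn)}$.

*Proof.* The function $W^*$ is $O(L^2)$-Lipschitz in $z$. The first coordinate of a chain affects $V^*$ only through $r$ and $f$, so $V^*$ is $O(L^3)$-Lipschitz in it. Each later coordinate also acts through the coordinate that copies it. Induction along the chains shows that $V^*$ and $W^*$ are $O(L^3)$-Lipschitz.

Use weights that are constant on a grid in $x$ of width $2^{-n}/L^{O(1)}$, and take $\delta=2^{-n}/L^{O(1)}$. Evaluate $\mathcal T$ at the cell centers, using Lemma 2(1) on each cell. The resulting operator is a contraction that moves $W^*$ by at most $2^{-n}/(8L)$. So $O(L(n+\log L))$ iterations suffice. ∎

### C. Lower Bounds

We build value functions that oscillate quickly, and use the oscillation to test a Boolean formula. The construction is easiest to describe in a simplified model.

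**Definition 2 (Program).** A program is a finite layered acyclic graph with a root and a terminal node. At each node the controller sees retained coordinates $u\in[0,1]^c$ and a fresh uniform vector $v\in[0,1]^{d-c}$. The next node retains $\mathsf{sh}(u,v)$. The coordinate $v_1$ ends a longest chain.

A *wave* is a function $\cos2\pi\ell(u,v)$ with $\ell$ affine. Each node has at most two *tests*. A test is a wave in which $v_1$ has coefficient one, and it passes when the wave is nonnegative. Each outcome of the tests has a nonempty menu of edges.

An edge $e$ pays a reward $\rho_e\in[-1,1]$, which is a constant or a wave. It leads to the next layer or to the terminal node. The terminal value is zero, and the other node values are

$$U_j(u)=\int\max_{e\in\text{menu}_j(u,v)}\{\rho_e(u,v)+U_{\text{head}(e)}(\mathsf{sh}(u,v))\}\,dv.$$

The expression in braces is the *value of the edge*. The size of a program bounds its number of edges and the magnitudes of the coefficients of its waves. All our constants can be computed to any precision in polynomial time.

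**Lemma 5 (Realization).** Consider a program of size $n_0^{O(1)}$ and depth at most $n_0$, whose root has no tests. In polynomial time one can construct a system (1) and a scale $\lambda\ge2^{-O(n_0)}$ with the following properties.

- The system has size $n_0^{O(1)}$, finitely many actions, $\gamma=1/2$, and polynomial $f(\cdot,a)$ and $r(\cdot,a)$.
- There is a box of states whose coordinates encode $(u,v)$ through increasing maps onto intervals containing $[1/4,3/4]$.
- On this box the actions correspond to the root edges, and $Q^*/\lambda$ is within $2^{-n_0}$ of the edge value.

The proof is in Appendix B.

A *template* $A(z)$ is a node that depends on the retained coordinates only through a real parameter $z$. To *call* $A(\ell)$ is to move to a copy of that node in which $z$ is the affine function $\ell$ of the retained coordinates. Copies share their descendants.

Let $\|t\|$ denote the distance from $t$ to $\mathbb Z$. Put $\mathrm{tri}(t)=1-4\|t\|$ and $\mathrm{sq}(t)=\operatorname{sign}\cos2\pi t$. An *$\eta$-profile* is either $\cos2\pi t$ or a convolution $\mathrm{tri}*\nu$, where $\nu$ is a symmetric probability measure on $[-\eta,\eta]$.

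**Proposition 3 (Fast oscillation).** Let $k\ge2$, and let $\eta\le1/16$ be the reciprocal of an integer of magnitude $k^{O(1)}$. There is a template of size $k^{O(1)}$ and depth $O(k)$ whose value is

$$A(z)=\omega+\alpha\,w(Nz).\tag{5}$$

Here $\omega$ is a constant, $w$ is an $\eta$-profile, $N\ge2^k$, and $\alpha\le1$ is explicit, with

$$\alpha\ge2^{-O(k^2/\log k)}\ \text{ if }c=1,\qquad\alpha\ge2^{-O(k)}\ \text{ if }c\ge2.$$

*Proof.* A *filter* is a template with the test $\cos2\pi(v_1-z)$. It makes a prescribed call if the test passes, and terminates otherwise. If $g$ is 1-periodic with mean zero and $N\equiv1\pmod4$, whole periods cancel, so

$$\int_{z-1/4}^{z+1/4}g(Nv)\,dv=\frac1N\int_{Nz-1/4}^{Nz+1/4}g(t)\,dt.\tag{6}$$

The right side is $\cos(2\pi Nz)/(\pi N)$ for $g(t)=\cos2\pi t$. It is $\mathrm{tri}(Nz)/(2N)$ for $g=\mathrm{sq}$.

*One noiseless coordinate.* Let $A_0$ pay $\cos2\pi z$ and terminate. Put $m=4k+1$, and let $A_{j+1}$ be the filter that calls $A_j(mv_1)$. By (6),

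$$A_j(z)=\pi^{-j}m^{-j(j+1)/2}\cos(2\pi m^jz).$$

Take $j=\lceil k/\log_2m\rceil$.

*Two chains of length at least two.* Let $v_1,v_2$ be their fresh coordinates. Start with a template that pays 1 if both tests $\cos2\pi(v_1-3z)$ and $\cos2\pi v_1$ pass, and pays 0 otherwise. Its value is $(1+\mathrm{tri}(3z))/4$.

Suppose (5) holds with $N$ odd and $w=\mathrm{tri}*\nu$. We construct a template with frequency $N^2$.

The profile satisfies $w(t+1/2)=-w(t)$, $w(1/4)=0$ and $|w-\mathrm{tri}|\le4\eta$. By symmetry of $\nu$, it equals $\mathrm{tri}$ wherever $|\mathrm{tri}|\le3/4$. Elsewhere $|w|>1/2$.

Put $\vartheta=\eta/N$. Define a template $B(z)$ that always offers the four calls

$$A(v_i/2),\qquad A\big(v_i/2+1/(2N)\big),\qquad i=1,2.$$

The best of these has value $\omega+\alpha M(v)$, where $M(v)=\max_i|w(Nv_i/2)|$. The template has one test,

$$\cos2\pi\Big(v_1+\frac{v_2}N-\frac1{2N}-\frac1{2N^2}-z\Big).$$

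When it passes, a fifth edge is offered. This edge pays $\alpha\vartheta$ and calls $A(1/(4N))=\omega$. Therefore

$$B(z)=\text{const}+\alpha\int\mathbf 1\{\text{test passes}\}\,(\vartheta-M(v))_+\,dv.$$

The function $(\vartheta-M)_+$ consists of $N^2$ congruent pyramids. Their centers are $((i+\frac12)/N,(j+\frac12)/N)$ for $0\le i,j<N$. Each has height $\vartheta$, half-width $\vartheta/(2N)$ and volume $\vartheta^3/(3N^2)$.

At the centers, the affine form in the test equals $l/N^2-z$, with each $l=0,\dots,N^2-1$ occurring once. Since $N^2\equiv1\pmod4$, the number of centers that pass is $(N^2+\mathrm{sq}(N^2z))/2$ for almost every $z$.

Within a pyramid, the form is displaced symmetrically by at most $\vartheta/N=\eta/N^2$. Hence

$$B(z)=\text{const}+\frac{\alpha\vartheta^3}{6N^2}(\mathrm{sq}*\nu')(N^2z)$$

for a symmetric probability measure $\nu'$ on $[-\eta,\eta]$. By (6), the filter that calls $B(v_1)$ satisfies (5) with

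$$N'=N^2,\qquad w'=\mathrm{tri}*\nu',\qquad\alpha'=\frac{\alpha\eta^3}{12N^7}.$$

After $j=O(\log k)$ such steps, we have $2^k\le N\le2^{2k}$. The product of all earlier frequencies is at most $N$. Thus

$$\alpha\ge\tfrac14(\eta^3/12)^jN^{-7}\ge2^{-O(k)}.$$

*One chain of length at least three.* Use the same construction, but let an idle node draw $v_2$ one step before $B$ draws $v_1$. The argument of $B$ was drawn just before the idle node, so all three numbers are visible to $B$. Each copy of $A$ uses one fresh number and an argument drawn at most two steps earlier. Three consecutive draws therefore suffice throughout.

Every chain structure with $c\ge2$ falls under one of the last two cases. ∎

With one noiseless coordinate, breakpoints add, as in the proof of Theorem 1. With two, the switching lines cross in $N^2$ points, and each crossing becomes a new oscillation.

**Theorem 2.** Put $\Psi(n)=\sqrt{n\log n}$ if $c=1$, and $\Psi(n)=n$ if $c\ge2$. There are $C,\beta>0$ such that the following hold for systems of size at most $n^C$ with finitely many actions, $\gamma=1/2$, and polynomial $f(\cdot,a)$ and $r(\cdot,a)$.

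1. Under Assumption 1, no deterministic algorithm finds a $2^{-n}$-optimal action at a given state in time $O(2^{\beta\Psi(n)})$.
2. For every large $n$, some such system has a line segment on which every piecewise polynomial within $2^{-n}$ of $V^*$ has at least $2^{\beta\Psi(n)}$ coefficients. A piece of degree $m$ counts as $m+1$ coefficients.

*Proof.* **Encoding a formula.** Take a 3-SAT formula on $k$ variables, with $k$ large. Split the variables into blocks of $\lceil\log_2k\rceil$. Assign to each block a distinct prime between $2k$ and $k^2$. The product $P$ of these primes is $2^{O(k)}$.

An integer defines an assignment: each block reads the low-order bits of the integer's residue modulo its prime. By the Chinese remainder theorem, every assignment arises.

For each clause, list the residues that falsify it, modulo the product of the primes of its blocks. This gives $k^{O(1)}$ progressions $e_i+m_i\mathbb Z$, with $3\le m_i\le k^6$ and $m_i\mid P$. They cover $\mathbb Z$ exactly when the formula is unsatisfiable.

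**Testing the cover.** Put $\kappa=k^{-12}$ and $\eta=\kappa/16$. Take a template from Proposition 3 with $N\ge P$. Let $\bar w$ be $\cos2\pi t$ or $\mathrm{tri}$, according to the type of its profile. Then $|w-\bar w|\le\kappa/4$. Also, $\bar w$ decreases with $\|t\|$, and

$$\bar w\big(1/(2m_i)\big)-\bar w\big(3/(4m_i)\big)\ge m_i^{-2}\ge\kappa.$$

Let node $R_1$ have one edge for each $i$. It pays $-\alpha\bar w(1/(2m_i))$ and calls $A((Pv_1-e_i)/(Nm_i))$. The best edge has value $\omega+\alpha H(v_1)$, where

$$H(v_1)=\max_i\Big\{w\Big(\frac{Pv_1-e_i}{m_i}\Big)-\bar w\Big(\frac1{2m_i}\Big)\Big\}.$$

Node $R_2$ has the same edges and one more. The extra edge pays $-\alpha\kappa/2$ and calls $A(1/(4N))=\omega$.

If the formula is unsatisfiable, every real number is within $1/2$ of some progression. Then $H\ge-\kappa/4$ everywhere, so $R_1$ and $R_2$ have the same value.

If it is satisfiable, some integer $j\in[0,P-1]$ is uncovered. For $Pv_1\in[j,j+1/4]$, the distance to every progression is at least $3/4$, so $H\le-3\kappa/4$. The value of $R_2$ then exceeds that of $R_1$ by at least

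$$\Delta=\frac{\alpha\kappa}{16P}.$$

Let the root choose between $R_1$, with reward $\Delta/2$, and $R_2$, with reward zero. The better edge wins by at least $\Delta/2$, and its identity decides satisfiability.

**Proof of (1).** Apply Lemma 5 with $n_0$ at least the depth and $2^{-n_0}\le\Delta/8$. Choose $n\ge n_0$ with $2^{-n}<\lambda\Delta/4$. Any $2^{-n}$-optimal action at the center of the box then identifies the better edge.

We can take $n=O(k^2/\log k)$ if $c=1$, and $n=O(k)$ if $c\ge2$. In both cases $\Psi(n)=O(k)$. For small enough $\beta$, an algorithm as in (1) would contradict Assumption 1.

**Proof of (2).** Let the root have a single edge that calls $A(v_1)$. Apply Lemma 5 with $2^{-n_0}\le\alpha/4$, and suppose $2^{-n}<\lambda\alpha/2$.

Vary only the coordinate that encodes $v_1$. The interval $[1/4,3/4]$ contains at least $N$ multiples of $1/(2N)$. At these points, $w(Nv_1)$ is alternately at least $3/4$ and at most $-3/4$. Any $2^{-n}$-approximation of $V^*$ therefore crosses the level $\lambda\omega$ at least $N-1$ times.

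A piecewise polynomial needs at least $N\ge2^k$ coefficients to do this. For a given $n$, the construction allows $k=\Omega(\Psi(n))$. ∎

## V. Conclusion

The number of noiseless coordinates determines how much Gaussian noise helps high-precision nonlinear control. With one such coordinate, the spectral weights can be rebuilt from coarse averages at cost $\epsilon^{-o(1)}$, and our rate is optimal under ETH. With two or more, a power of $1/\epsilon$ is necessary.

The lower bounds are worst-case statements. They use systems whose size, including $1/\sigma$, grows polynomially in $\log(1/\epsilon)$, and the construction for $c\ge2$ relies on near-ties between actions. They do not show that any particular robot is hard to control. Whether a fixed generic system with $c\ge2$ admits cost $\epsilon^{-o(1)}$ remains open.

## References

[1] Z. Ren, T. Ren, H. Ma, N. Li, and B. Dai, "Stochastic nonlinear control via finite-dimensional spectral dynamics embedding," arXiv:2304.03907.

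[2] T. Ren, T. Zhang, C. Szepesvári, and B. Dai, "A free lunch from the noise: Provable and practical exploration for representation learning," *UAI*, 2022.

[3] C. Jin, Z. Yang, Z. Wang, and M. I. Jordan, "Provably efficient reinforcement learning with linear function approximation," *COLT*, 2020.

[4] C.-S. Chow and J. N. Tsitsiklis, "An optimal one-way multigrid algorithm for discrete-time stochastic control," *IEEE Trans. Automat. Control*, 1991.

[5] J. Rust, "Using randomization to break the curse of dimensionality," *Econometrica*, 1997.

[6] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," *Appl. Math. Optim.*, 2025.

[7] D. Belomestny, "When does noise make optimal planning easier?" arXiv:2612.32437, 2026.

[8] M. Braverman, A. Grigo, and C. Rojas, "Noise vs computational intractability in dynamics," *ITCS*, 2012.

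[9] M. Marion and R. Temam, "Nonlinear Galerkin methods," *SIAM J. Numer. Anal.*, 1989.

[10] P. Lairez, M. Mezzarobba, and M. Safey El Din, "Computing the volume of compact semi-algebraic sets," *ISSAC*, 2019.

[11] A. Parusiński and L. Păunescu, "Arc-wise analytic stratification, Whitney fibering conjecture and Zariski equisingularity," *Adv. Math.*, 2017.

[12] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," *STOC*, 1973.

[13] M. J. Fischer and M. O. Rabin, "Super-exponential complexity of Presburger arithmetic," *SIAM–AMS Proc.*, vol. 7, 1974.

[14] M. E. Dyer and A. M. Frieze, "On the complexity of computing the volume of a polyhedron," *SIAM J. Comput.*, 1988.

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[16] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, 2001.

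[17] V. Y. Pan, "Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding," *J. Symbolic Comput.*, 2002.

## Appendix

### A. Detailed Proof for Lemma 2

Here "poly" denotes a polynomial in $\ell$ and $b$ that depends only on $D$. We show that, away from polynomially many points, $G$ is very close to a bounded holomorphic function.

**Projection polynomials.** Let $R_D$ be the product of the nonzero polynomials defining $E$, with denominators cleared. For $j=D,\dots,1$, let $P_j$ be the squarefree part of $y_j(1-y_j)R_j$, and put

$$R_{j-1}=\mathrm{Res}_{y_j}(P_j,\partial_{y_j}P_j).$$

Finally put $P_0=R_0$. These are nonzero integer polynomials, computable in polynomial time.

Suppose $|P_{j-1}|\ge2^{-\text{poly}}$ at a complex point whose coordinates have modulus at most 2. Factors of integer polynomials have polynomial bit size, and each irreducible factor of $R_{j-1}$ divides $P_{j-1}$. Hence $|R_{j-1}|\ge2^{-\text{poly}}$ there.

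Up to sign, $R_{j-1}$ is the product of the leading coefficient and the discriminant of $P_j$ in $y_j$. Both are at most $2^{\text{poly}}$, so both are at least $2^{-\text{poly}}$. By Cauchy's root bound and the product formula for the discriminant, all distances between roots of $P_j$ in $y_j$ lie in $[2^{-B},2^B]$ for some $B=\text{poly}$.

**Moving the fibers.** Fix $x_0\in[0,1]$ at distance at least $2\rho_0$ from all complex zeros of $P_0$, where $2^{-b}\le\rho_0\le1$. Let $k\ge1$ bound the degrees of the $P_j$, and put $\beta=8^{-b}/k$.

Call the empty tuple good. Call $(t_1,\dots,t_j)\in[0,1]^j$ *good* if $(t_1,\dots,t_{j-1})$ is good and $t_j$ is at distance at least $\beta$ from every complex root of $P_j(x_0,t_1,\dots,t_{j-1},\cdot)$.

We construct radii $\rho_j=\rho_0/\text{poly}$ and functions $Y_j(x;t_1,\dots,t_j)$, holomorphic on $|x-x_0|<\rho_j$. They will be real for real $x$. For good tuples they will satisfy

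$$Y_j(x_0)=t_j,\qquad|Y_j|\le2,\qquad|P_j(x,Y_1,\dots,Y_j)|\ge2^{-\text{poly}}.\tag{7}$$

For $j=0$, the last bound holds by the choice of $x_0$.

Fix a good $(t_1,\dots,t_{j-1})$. By (7), the roots $\zeta_i(x)$ of $P_j(x,Y_1,\dots,Y_{j-1},\cdot)$ are simple and holomorphic on the disc of radius $\rho_{j-1}$. For $i\ne l$, the function

$$\log\frac{\zeta_i(x)-\zeta_l(x)}{\zeta_i(x_0)-\zeta_l(x_0)}$$

vanishes at $x_0$ and has real part at most $2B$.

Put $\eta=1/(16k)$ and $\rho_j=\eta\rho_{j-1}/(20B)$. By the Borel–Carathéodory inequality, the displacements $\delta_i(x)=\zeta_i(x)-\zeta_i(x_0)$ satisfy

$$|\delta_i-\delta_l|\le\eta\,|\zeta_i(x_0)-\zeta_l(x_0)|\qquad\text{for }|x-x_0|<\rho_j.\tag{8}$$

For real $t$, put $d_i=|t-\zeta_i(x_0)|$ and $d_*=\min_id_i$. Define

$$w_i(t)=\frac{d_i^{-2}}{\sum_ld_l^{-2}},\qquad Y_j=t+\sum_iw_i(t)\,\delta_i(x).$$

The weights extend smoothly across the real roots. Since $w_i\le d_*^2/d_i^2$, we have $\sum_iw_id_i\le kd_*$. Logarithmic differentiation gives $|w_i'|\le4w_i/d_*$.

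Use (8), together with $\sum_iw_i=1$ and $\sum_iw_i'=0$, to get

$$\big|(Y_j-\zeta_l(x))-(t-\zeta_l(x_0))\big|\le\eta(kd_*+d_l)\le d_l/2,\tag{9}$$

$$|\partial_tY_j-1|\le\frac4{d_*}\sum_iw_i\cdot2\eta d_i\le\frac12.\tag{10}$$

For good $t$, inequality (9) keeps $Y_j$ at distance at least $\beta/2$ from every root. It also gives $|Y_j|\le2$, because $0$ is a root. This proves (7).

For real $x$, conjugate roots remain conjugate and have equal weights, so $Y_j$ is real. The roots $0$ and $1$ do not move. By (10), the map $t\mapsto Y_j$ is therefore an increasing diffeomorphism of $[0,1]$.

**A holomorphic approximation.** For $|x-x_0|<\rho_D$, define

$$\tilde G(x)=\int_{\{t\text{ good},\ (x_0,t)\in E\}}\ \prod_{j=1}^D\partial_{t_j}Y_j\,dt.$$

This function is holomorphic and bounded by $(3/2)^D$.

By (7), no polynomial defining $E$ changes sign along a real path $x\mapsto(x,Y(x;t))$ with $t$ good. In the integral for $G(x)$, substitute $y_j=Y_j$ for $j=1,\dots,D$ in turn. At each stage discard the bad values of $t_j$, which have measure at most $2k\beta$. This gives $|G-\tilde G|=O(8^{-b})$ for $x\in[0,1]$ in the disc.

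By Cauchy's estimates, $G$ is therefore within $O(8^{-b})$ of a polynomial of degree $b$ on $|x-x_0|\le\rho_D/8$.

**The algorithm.** Write $\rho_D=\rho_0/K$, where $K=\text{poly}$. Approximate the complex zeros of $P_0$ to within $2^{-b}$, which takes polynomial time [17].

Starting from $[0,1]$, bisect an interval $J$ of length greater than $2^{-b}$ if either $4K|J|>1$ or its center is within $9K|J|$ of an approximate zero. Only polynomially many intervals are bisected at each scale.

On every final interval longer than $2^{-b}$, the preceding analysis applies with $\rho_0=4K|J|$. Interpolate $G$ there at $b+1$ equally spaced points, using values accurate to $8^{-b}$. Interpolation amplifies errors by at most $2^b$. After rounding the coefficients to $2^{-b}\mathbb Z$, the error is $O(b2^{-b})$.

On intervals of length $2^{-b}$, use the rounded value at the center. The error there is $O(2^{-b})$ if $G$ is 1-Lipschitz, and $O(1)$ in general.

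The required values of $G$ are $D$-dimensional volumes. For $D=0$ they are sign evaluations. For $D\ge1$ they are supplied by part (1) in one dimension less. This proves part (2).

Finally, the integral of the spline approximates $\mathrm{vol}(E)$ to within $\text{poly}\cdot2^{-b}$, with no Lipschitz assumption. Replacing $b$ by $O(b+\log\ell)$ proves part (1) and completes the induction on $D$. ∎

### B. Detailed Proof for Lemma 5

**Removing the tests.** Let $M=16n_0^32^{n_0}$. At a node with tests $g_i$, make the edges of all menus available. If an edge belongs to the outcome $(b_i)$, with $b_i=1$ meaning a pass, add

$$M\sum_i(b_ig_i-1/\pi)$$

to its reward. We have $b_ig_i=(g_i)_+$ when $b_i$ is the true outcome, and $b_ig_i=(g_i)_+-|g_i|$ otherwise.

The common term $M\sum_i((g_i)_+-1/\pi)$ integrates to zero, because $v_1$ has coefficient one in each test. What remains is a penalty $M|g_i|$ for each wrong outcome.

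The original edge values lie in $[-n_0,n_0]$. The penalized maximum therefore equals the original one unless some $|g_i|<2n_0/M$. This event has probability at most $4n_0/M$, and on it the two maxima differ by at most $2n_0$. Each layer thus contributes an error of at most $8n_0^2/M$, for a total of at most $2^{-n_0}/2$.

Put $\lambda=2^{-n_0}/(8M)$, and multiply the rewards in layer $t$ by $\lambda2^t$. They now lie in $[-1/2,1/2]$. With discount $1/2$, the root edge values are scaled by $\lambda$.

Give the terminal node a self-loop with zero reward. Repeat edges so that all nodes have the same number of them, and index these edges by the actions.

**Storing the node in the state.** Suppose there are $K$ nodes. For a large constant $C$, put

$$\tau=\frac1{K+1},\qquad o_j=j\tau,\qquad\Lambda=Cn_0,\qquad\sigma=\frac{\tau}{4\Lambda}.$$

Call $[o_j-\tau/4,o_j+\tau/4]$ the *zone* of node $j$. Call a state *regular* if each of its coordinates lies in a zone.

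At a regular state, the zone of $y_1$ specifies the current node. A coordinate $t$ in zone $j$ encodes the number $\Phi((t-o_j)/\sigma)$, where $\Phi$ is the standard Gaussian distribution function. If $t$ is drawn from $\mathcal N(o_j,\sigma^2)$, this number is uniform on $[0,1]$.

Define

$$\chi_j(t)=\Phi\Big(\frac{t-o_j+\tau/2}{\sigma}\Big)-\Phi\Big(\frac{t-o_j-\tau/2}{\sigma}\Big),\qquad\upsilon(t)=\sum_j\chi_j(t)\,\Phi\Big(\frac{t-o_j}{\sigma}\Big).$$

The $\chi_j$ are nonnegative and sum to at most one. On the zones, they agree with the zone indicators to within $2^{1-\Lambda}$.

Let edge $a$ of node $j$ have scaled reward $\rho_{j,a}$ and head $j(a)$. Applying $\upsilon$ coordinatewise, set

$$f(s,a)=\sum_j\chi_j(y_1)\,o_{j(a)}\mathbf 1,\qquad r(s,a)=\sum_j\chi_j(y_1)\,\rho_{j,a}(\upsilon(s)).$$

Every argument of $\Phi$ and of the cosine is bounded by $n_0^{O(1)}$. Replace these functions by Taylor polynomials of degree $n_0^{O(1)}$, and round all constants to $n_0^{O(1)}$ bits. This changes $f$ and $r$ by at most $n_0^{O(1)}2^{-\Lambda}$ on the cube.

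The resulting polynomials have size $n_0^{O(1)}$ and satisfy $|r|\le1$. Markov's inequality bounds their Lipschitz constants by $n_0^{O(1)}$.

**Comparing values.** On regular states, let $\bar Q$ be the discounted edge value of the program without tests, evaluated at the encoded node and coordinates. Then $|\bar Q|\le1$.

From a regular state, the reward differs from that of the program by at most $n_0^{O(1)}2^{-\Lambda}$. The same bound holds for the total variation distance between the law of $y'$ and $\mathcal N(o_{j(a)}\mathbf 1,\sigma^2I)$. It also holds for the probability that the next state is not regular.

Subtracting the two Bellman equations gives

$$\sup_{\text{regular}}|Q^*-\bar Q|\le\tfrac12\sup_{\text{regular}}|Q^*-\bar Q|+n_0^{O(1)}2^{-\Lambda}.$$

For large $C$, the supremum is at most $\lambda2^{-n_0}/2$. Take as the box the states whose coordinates all lie in the zone of the root. Adding the error from removing the tests proves the lemma. ∎
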